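# Lower bounds for the internal stability of linear formations with aggregated errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lakeyev found a linear-algebraic criterion for the internal stability of linear formations. For formations with several leaders he proposed aggregating the errors of each follower by projectors. We show that the criterion has no comparable extension to arbitrary (oblique) projectors. For affine feedback, deciding the aggregated property is ∃ℝ-complete, already for two-leader formations of single integrators in $\mathbb R^3$. For continuous memoryless feedback that may depend on time, it is undecidable, already for one fixed graph and identical fully actuated objects of a fixed large dimension. In both results the projectors can be nonzero and arbitrarily close to orthogonal ones. For exactly orthogonal projectors there is a polynomial-time criterion.

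*Keywords:* formation, input-to-state stability, acyclic digraph, projector, existential theory of the reals, undecidability.

## 1. Introduction

Internal stability of formations was studied by Tanner, Pappas and Kumar [1] for groups of vehicles that follow one another along the edges of an acyclic digraph. The property requires an input-to-state estimate, in the sense of Sontag [2], for the deviation of the group from its prescribed arrangement. The inputs are the controls of the leaders.

Lakeyev [3] determined when affine feedbacks providing this estimate exist, for linear objects with a separate error on every edge. His criterion consists of linear equations and tests for stabilizability and the Hurwitz property. It also shows that edgewise errors are too restrictive when there are several leaders. In [3, Remark 5] he therefore suggests, with reference to [1], replacing the errors of each follower by one sum weighted by projectors. No criterion for this notion is given there.

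We ask how far the criterion can be carried in this direction. It extends when the projectors are orthogonal, or when the projectors of each follower have an invertible sum (Proposition 2). Our main result, Theorem 1, concerns oblique projectors with a singular sum. It constructs two-leader formations of identical, fully actuated objects in which some followers are forced to behave linearly, with matrices in an *arbitrarily prescribed* affine space. From this we obtain ∃ℝ-completeness for affine controls (Theorem 2) and undecidability for time-dependent controls (Theorem 3 and Corollary 2). All controls in this paper are memoryless, as in [3].

The closest lower bounds that we know concern a single plant with a linear controller. Blondel and Tsitsiklis [4] proved NP-hardness of output feedback stabilization with bounded gains. The bounds were removed in [5–7], and Liu [8] proved ∃ℝ-completeness. Finding a Hurwitz matrix in an affine space was shown to be NP-hard by Chaudhry (see the introduction of [6]), and its ∃ℝ-hardness follows from [8]. These results do not directly apply to our setting, where the graph is acyclic, each object measures and actuates its whole state, and the controls need not be linear. The undecidability theorem of [9] concerns the stability of a given system under arbitrary switching, whereas ours concerns the existence of a control.

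We use several classical ideas: controlled invariance [10], the Pexider functional equation [11], Richardson's encoding of Diophantine equations by sines [12], and averaging as in vibrational control [13].

## 2. Basic notions and definitions

**Definition 1** ([1, 3]). A *linear formation with aggregated errors* consists of the following data.

1) An acyclic digraph $G=(V,E)$ with $V=\{1,\dots,l\}$. Object $i$ *follows* the objects in $L_i=\{j:(i,j)\in E\}$. The objects in $V_0=\{i:L_i=\varnothing\}$ are the *leaders*, and the others are *followers*. Leaders are numbered first, and $(i,j)\in E$ implies $i>j$.

2) Equations of motion
$$\dot x_i=A_ix_i+B_iu_i,\qquad x_i\in\mathbb R^n,\quad u_i\in\mathbb R^m. \tag{1}$$

3) For each edge, a vector $d_{ij}\in\mathbb R^n$ and a projector $P_{ij}=P_{ij}^2\in\mathbb R^{n\times n}$.

The error of follower $i$ is
$$e_i=\sum_{j\in L_i}P_{ij}(x_i-x_j+d_{ij}). \tag{2}$$
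Stacking the states and errors, we write $e=Cx+d$. We also put $P_i=\sum_{j\in L_i}P_{ij}$.

Vectors carry the Euclidean norm and matrices the operator norm. A projector is *$\varepsilon$-orthogonal* if it is within distance $\varepsilon$ of an orthogonal projector.

Leaders use continuous open-loop controls $u_i(t)$. For followers we consider three classes $\mathcal U^{aff}\subset\mathcal U^{st}\subset\mathcal U^{gen}$.

- $\mathcal U^{gen}$ consists of the continuous functions $u_i(t,x_i,(x_j)_{j\in L_i})$ such that, for every $x_i(0)$ and all continuous motions $x_j(t)$, equation (1) has a unique solution, defined for all $t\ge0$. This is the general class of [3] with continuity added.
- $\mathcal U^{st}$ consists of those controls in $\mathcal U^{gen}$ that do not depend on $t$.
- $\mathcal U^{aff}$ consists of the controls $u_i=S_ix_i+\sum_{j\in L_i}K_{ij}x_j+h_i$ with constant coefficients. This is the class used in the criterion of [3].

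The *gain* of a collection of follower controls is their least common Lipschitz constant in the state variables, taken over all $t$. It may be infinite.

**Definition 2.** A formation has *aggregated internal stability* (AIS) in a given class if there are comparison functions $\beta\in\mathcal{KL}$ and $\gamma_i\in\mathcal K$ with the following property. For any leader controls, there are follower controls in the class such that, for all initial states and all $t\ge0$,
$$\|e(t)\|\le\beta(\|e(0)\|,t)+\sum_{i\in V_0}\gamma_i\Big(\sup_{\tau\in[0,t]}\|u_i(\tau)\|\Big). \tag{3}$$

As in [3], we use two variants. In $(\mathrm{AIS})_1$, the same follower controls must serve for all leader controls. In $(\mathrm{AIS})_0$, only zero leader controls are considered. Thus
$$(\mathrm{AIS})_1\Rightarrow(\mathrm{AIS})\Rightarrow(\mathrm{AIS})_0 .$$
We always derive necessary conditions from $(\mathrm{AIS})_0$ and prove sufficiency for $(\mathrm{AIS})_1$. Our results therefore hold for all three properties.

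In decision problems the data are rational and the controls may have real coefficients. The class ∃ℝ consists of the problems reducible in polynomial time to the solvability over $\mathbb R$ of a system of integer polynomial equations and inequalities. It contains NP.

## 3. Necessary conditions for the property $(\mathrm{AIS})_0$

Suppose that some follower controls provide $(\mathrm{AIS})_0$, and let the leader controls be zero. Estimate (3) has two immediate consequences, which correspond to those used in [3].

**Necessary condition 1.** For every initial state, $e(t)\to0$.

**Necessary condition 2.** If $e(0)=0$, then $e(t)\equiv0$.

For affine follower controls and zero leader controls, write the closed loop as $\dot x=Xx+f$. Here $X$ and $f$ depend affinely on $S_i,K_{ij},h_i$.

**Proposition 1.** *Affine controls provide $(\mathrm{AIS})_0$ if and only if there is a Hurwitz matrix $H$ such that*
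$$CX=HC,\qquad Cf=Hd. \tag{4}$$
*In that case they also provide $(\mathrm{AIS})_1$.*

All proofs are collected in the Appendix.

Call a formation *regular* if $\operatorname{im}P_{ij}\subseteq\operatorname{im}P_i$ for every edge. This holds if every $P_i$ is invertible, for example if the projectors of each follower sum to $I$. It also holds if all projectors are orthogonal, since they are then positive semidefinite. In particular, it always holds for $n=1$.

**Proposition 2.** *If a formation has $(\mathrm{AIS})_0$ in $\mathcal U^{gen}$, then:*

1) *the linear system (4) in the unknowns $S_i,K_{ij},h_i,H$ is solvable, with no spectral condition on $H$;*

2) *for no follower $i$ is there a nonzero row $\eta$ in the complex row space of $P_i$ with $\eta A_i=\lambda\eta$, $\eta B_i=0$ and $\operatorname{Re}\lambda\ge0$.*

*For a regular formation, these conditions imply $(\mathrm{AIS})_1$ in $\mathcal U^{aff}$.*

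**Remark 1.** Both conditions can be checked in polynomial time. For the second, compute the largest $A_i$-invariant space of rows that lie in the row space of $P_i$ and annihilate $B_i$. Then apply the Routh–Hurwitz test to $A_i$ on that space. So regular formations have a criterion of the same kind as in [3], and nonlinear or time-dependent controls add nothing for them. Proposition 2 is a standard controlled-invariance argument, included to mark where the lower bounds begin.

## 4. Necessary and sufficient conditions for a universal family of formations

Fix $k\ge2$, $q\ge1$ and $\varepsilon>0$. Fix a matrix $A=\operatorname{diag}(A',a)$ with $A'\in\mathbb R^{k\times k}$ and $a\in\mathbb R$. Let $\mathcal M=M^0+\mathcal L$ be an affine space of tuples $M=(M_1,\dots,M_q)$ of $k\times k$ matrices, with direction space $\mathcal L$. We assume that
$$\text{either }A'\text{ is not a multiple of }I,\quad\text{or }A'=0\text{ and }M^0=0. \tag{5}$$

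We construct a formation $\mathcal F(A,\mathcal M)$ in dimension $n=k+1$. All its objects obey $\dot x_i=Ax_i+u_i$, and all $d_{ij}$ are zero. Write $x_i=(x_i',x_i'')\in\mathbb R^k\times\mathbb R$, split $u_i$ and $e_i$ in the same way, and put $y_i=x_i'-x_1'$.

**The graph** depends only on $k$ and $q$. It has five levels.

- There are two leaders, numbered 1 and 2.
- There are *generators* $(r,s)$, with $1\le r\le q$ and $0\le s\le k$. Each follows only object 1.
- There are $qk+1$ *relays*. Each follows both leaders and all generators.
- There are $qk+1$ *testers*. Each follows object 1 and all relays.
- The objects listed so far form the *core*. There are also $qk+2k(qk+1)$ *monitors*, each of which follows the whole core.

**The residuals.** Let $\Xi$ be the Euclidean space of $k\times(qk+1)$ matrices. Put
$$W_r=(y_{r1},\dots,y_{rk}),\qquad \xi=(y_2,W_1,\dots,W_q)\in\Xi .$$
Let $\rho,\sigma\in\Xi$ have as columns the vectors $y_i$ of the relays and of the testers, respectively. A tuple $M$ acts on $\Xi$ by
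$$\widehat M\xi=(A'y_2,M_1W_1,\dots,M_qW_q).$$

Choose $v\ne0$ in $\mathbb R^k$, not an eigenvector of $A'$ in the first case of (5). Put
$$\xi^0=(v,I,\dots,I),\qquad Z=\operatorname{span}\big(\{\xi^0\}\cup\{\widehat M\xi^0:M\in\mathcal M\}\big).$$
Let $R$ and $T$ be the orthogonal projectors of $\Xi$ with kernels $\mathbb R\xi^0$ and $Z$. We check in the Appendix that
$$TR=T,\qquad T\widehat M\xi^0=0\iff M\in\mathcal M. \tag{6}$$
The *residuals* are
$$g_r=y_{r0}-\sum_{s=1}^k y_{rs},\qquad \delta=\rho-R\xi,\qquad \omega=\sigma-T\rho. \tag{7}$$

**The projectors.** On every edge within the core put $P_{ij}=\operatorname{diag}(0_k,1)$.

Assign one monitor $i$ to each scalar entry $\ell_i(x)$ of the residuals. This entry has the form $\ell_i(x)=\sum_j\lambda_jx_j'$, where $j$ runs over the core and the rows $\lambda_j$ sum to zero. At least $k$ of these rows vanish, because $g_r$ and $\delta$ involve no testers and $\omega$ involves no generators. Choose $\nu>0$ with $\nu\|\lambda_j\|\le\varepsilon$ for all $j$, and put
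$$P_{ij}=\begin{pmatrix}\lambda_j^\top\lambda_j/\|\lambda_j\|^2&0\\ \nu\lambda_j&0\end{pmatrix}\ \text{ if }\lambda_j\ne0,\qquad P_{ij}=\begin{pmatrix}I_k&0\\0&0\end{pmatrix}\ \text{ if }\lambda_j=0 .$$
These are nonzero $\varepsilon$-orthogonal projectors. Their sum is $\operatorname{diag}(\Gamma_i,0)$ with $\Gamma_i$ positive definite. Hence the row $\mu_i=(0,\dots,0,1/\nu)$ satisfies
$$\operatorname{im}P_i=\ker\mu_i,\qquad \mu_ie_i=-\ell_i(x). \tag{8}$$

This completes the construction. For rational data it takes polynomial time. The vector $v$ can be found among the coordinate vectors and their pairwise sums.

**Theorem 1.** *Assume (5). The formation $\mathcal F(A,\mathcal M)$ has the following properties.*

1) *Suppose that controls in $\mathcal U^{gen}$ provide $(\mathrm{AIS})_0$. Then there is a continuous function $M:[0,\infty)\to\mathcal M$ such that all solutions of*
$$\dot y=M_r(t)y,\qquad r=1,\dots,q, \tag{9}$$
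*tend to zero. Each of these solutions occurs as the residual $g_r(t)$ of a motion with zero leader controls. Moreover, at states with $x_1=0$ and $x_{r0}=(w,0)$,*
$$u_{r0}'=(M_r(t)-A')w+h_r(t) \tag{10}$$
*for some function $h_r$. In particular, $M$ is constant if the controls belong to $\mathcal U^{st}$.*

2) *Conversely, let $M(t)\in\mathcal M$ be constant, or continuous and periodic, and suppose that all solutions of (9) tend to zero. Then $(\mathrm{AIS})_1$ is provided by linear controls with constant or periodic coefficients, respectively.*

**Corollary 1.** *Under (5), the formation $\mathcal F(A,\mathcal M)$ has AIS in $\mathcal U^{aff}$ if and only if it has AIS in $\mathcal U^{st}$, and this holds if and only if $\mathcal M$ contains a tuple of Hurwitz matrices.*

**Remark 2.** The construction works as follows. The generators must preserve the additive relations $g_r=0$ without seeing one another. This forces them to use common linear laws $M_r(t)$. The relays pass on everything about $\xi$ except its component along $\xi^0$. The testers must nevertheless reproduce the velocity of $T\xi$. By (6), they can do so exactly when $M(t)\in\mathcal M$.

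**Remark 3.** If arbitrary projectors are allowed, including zero, the last coordinate can be removed. Theorem 1 and Corollary 1 then hold for a *reduced* formation with the same graph, $n=k$ and $A=A'$.

## 5. Complexity of aggregated internal stability

We begin with stationary controls.

**Theorem 2.** *Deciding AIS in $\mathcal U^{aff}$ is ∃ℝ-complete. In each of the classes $\mathcal U^{aff}$ and $\mathcal U^{st}$, the problem is ∃ℝ-hard already for two-leader formations of single integrators $\dot x_i=u_i$ with $d_{ij}=0$, in either of the following cases:*

1) *$n=3$, and all projectors are nonzero and $\varepsilon$-orthogonal, for any fixed $\varepsilon>0$;*

2) *$n=2$, and arbitrary projectors, including zero, are allowed.*

By Proposition 2, the problem is solvable in polynomial time for $\varepsilon=0$ and for $n=1$.

For time-dependent controls the obstruction is unconditional.

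**Theorem 3.** *For all $N,\Delta\ge1$ there are a dimension $n$ and a two-leader graph $G$ with the following property. Fix a rational $\varepsilon>0$ and a rational $n\times n$ matrix $A=\operatorname{diag}(A',a)$, where $A'$ is not a multiple of $I$. Let all objects obey $\dot x_i=Ax_i+u_i$, and let all $d_{ij}=0$.*

*From any polynomial $\chi\in\mathbb Z[\zeta_1,\dots,\zeta_N]$ of degree at most $\Delta$, one can compute nonzero rational $\varepsilon$-orthogonal projectors such that:*

1) *if $\chi$ has an integer zero, then linear controls with periodic coefficients provide $(\mathrm{AIS})_1$;*

2) *if controls in $\mathcal U^{gen}$ of gain $K\le\infty$ provide $(\mathrm{AIS})_0$, then $\chi$ has an integer zero $\zeta$ with $\|\zeta\|\le K+\|A\|$.*

By the Davis–Putnam–Robinson–Matiyasevich theorem [14], there are fixed $N$ and $\Delta$ for which no algorithm decides whether $\chi$ has an integer zero. A computable bound on the necessary gain would reduce that question to a finite search. This gives the following.

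**Corollary 2.** *There are a fixed dimension $n$ and a fixed two-leader graph for which AIS in $\mathcal U^{gen}$ is undecidable. One may fix $A_i=-\operatorname{diag}(1,\dots,n)$, $B_i=I$ and $d_{ij}=0$, so that the only input is a list of nonzero $\varepsilon$-orthogonal projectors. No computable function of this list bounds the gain needed by those formations that have AIS.*

**Remark 4.** The formations of Corollary 2 are all internally stable in the edgewise sense of [3], with zero follower controls. The undecidability is caused entirely by the aggregation.

Two examples show what happens for single integrators. In both, $A=0$ and $k=2$.

**Example 1.** For $q\ge3$, let $\mathcal M$ consist of the tuples
$$M_1=-z_0I,\qquad M_2=(2z_0-z_1)I,\qquad M_{r+2}=\begin{pmatrix}-z_{r+1}&z_r\\z_r&-z_0\end{pmatrix}\quad(1\le r\le q-2).$$
These matrices are all Hurwitz exactly when $z_0>0$, $z_1>2z_0$ and $z_{r+1}z_0>z_r^2$. The inequalities are consistent, so the formation, which has $17q+8$ objects, has AIS in $\mathcal U^{aff}$.

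Repeated squaring gives $z_{q-1}>2^{2^{q-2}}z_0$. Suppose that stationary controls provide (3) with $\beta(\cdot,t)=O(e^{-\alpha t})$ for each fixed first argument. Since $g_1(t)=e^{-z_0t}w$ occurs as a residual, (8) gives $z_0\ge\alpha$. By (10), the gain exceeds $2^{2^{q-2}}\alpha$, even if the controls are nonlinear. For a related obstruction in linear output feedback, see [6, Section 4].

**Example 2.** Let $q=1$ and let $\mathcal M$ be the space of traceless matrices. Both conditions of Proposition 2 hold, since zero controls solve (4) and $B_i=I$. But (9) preserves area, so AIS fails even in $\mathcal U^{gen}$.

Now let $\mathcal M$ be spanned by $\operatorname{diag}(1,-2)$ and $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. No element has positive determinant, so AIS fails in $\mathcal U^{st}$. However, the two matrices generate the Lie algebra of all $2\times2$ matrices. Hence $\frac12I$ is a finite product of exponentials of their multiples. Realize these factors by successive smooth pulses and repeat them periodically. Theorem 1 then gives AIS in $\mathcal U^{gen}$.

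## Appendix

**Proof of Proposition 1.** Equations (4) give $\dot e=He$ for zero leader controls. Nonzero leader controls add a fixed linear function of these controls to the right side. If $H$ is Hurwitz, variation of constants yields (3).

Conversely, assume that the controls provide $(\mathrm{AIS})_0$. The error lies in the closed set $d+\operatorname{im}C$ and tends to zero. So the set $\mathcal V=\{x:Cx+d=0\}$ contains a point $x^0$. Necessary condition 2 gives
$$C(Xx+f)=0\quad\text{for }x\in\mathcal V. \tag{11}$$
Thus $CX$ vanishes on $\ker C$, and the equation $HC=CX$ defines an operator $H$ on $\operatorname{im}C$. Extend it by $-I$ on a complement. Then $Cf=-CXx^0=Hd$, so (4) holds. As $e(0)$ ranges over $\operatorname{im}C$, Necessary condition 1 shows that $H$ is Hurwitz. ∎

**Proof of Proposition 2.** As above, there is $x^0\in\mathcal V$, and $C$ annihilates the closed-loop vector field on $\mathcal V$ at $t=0$. Let $O_ix$ list the states available to follower $i$. Take a smooth, even, compactly supported probability density $\varrho$ on $\ker C$. For $z\in\ker C$ put
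$$\tilde u_i(z)=\int_{\ker C}u_i\big(0,O_i(x^0+z+z')\big)\varrho(z')\,dz' .$$
This function is smooth and is constant along $\ker C\cap\ker O_i$. Its differential at zero therefore has the form $z\mapsto K_iO_iz$.

Since (1) is linear, the identity satisfied by the vector field on $\mathcal V$ is preserved by this averaging and by passing to first-order Taylor polynomials. Hence the affine controls $\tilde u_i(0)+K_iO_i(x-x^0)$ satisfy (11), which implies (4). This proves 1).

Suppose that $\eta=\theta P_i$ violates 2). Take two motions $x,\bar x$ whose initial states differ only in $x_i$, by a real vector $w$ with $\eta w\ne0$. The objects $j<i$ move identically in both. Hence
$$\theta(e_i-\bar e_i)=\eta(x_i-\bar x_i)=e^{\lambda t}\eta w ,$$
which contradicts Necessary condition 1.

Now let the formation be regular and satisfy 1) and 2). Choosing the follower states in order, we can give each $e_i$ any value in $\operatorname{im}P_i$. Thus $\operatorname{im}C=\prod_i\operatorname{im}P_i$, and this space contains $d$. A solution of (4) gives $\dot e=He$ on it.

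Given a follower $i$ and a vector $w$, choose $x$ with $x_j=0$ for $j<i$, with $x_i=w$, and with $(Cx)_j=0$ for $j>i$. The identity $HCx=CXx$ shows that $H$ is block lower triangular on $\prod_i\operatorname{im}P_i$ and that
$$H_{ii}P_i=P_i(A_i+B_iS_i).$$

Let $\theta$ be a left eigenvector of $H_{ii}$ with $\theta P_iB_i=0$. Then $\eta=\theta P_i$ is a left eigenvector of $A_i$ with the same eigenvalue, and $\eta B_i=0$. By 2) and the Hautus test, some $J_i$ makes $H_{ii}+P_iB_iJ_i$ Hurwitz on $\operatorname{im}P_i$.

Add the admissible term $J_ie_i$ to each $u_i$. The error equation remains block lower triangular and now has these Hurwitz diagonal blocks. Proposition 1 completes the proof. ∎

**Proof of Theorem 1.** We first verify (6). Since $\xi^0\in Z$, we have $TR=T$. If $M\in\mathcal M$, then $\widehat M\xi^0\in Z$ by definition. Conversely, if $\widehat M\xi^0=(A'v,M)$ lies in $Z$, then
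$$(0,M-M^0)=\alpha\xi^0+\alpha'(A'v,M^0)+(0,U)$$
for some $\alpha,\alpha'\in\mathbb R$ and $U\in\mathcal L$. The first column gives $\alpha v+\alpha'A'v=0$. In the first case of (5), this forces $\alpha=\alpha'=0$. In the second, $\alpha=0$ and $(A'v,M^0)=0$. In both cases $M-M^0=U$, so $M\in\mathcal M$.

*Part 1.* Let the leader controls be zero.

*Step 1: ideal motions.* Call a state of the core *ideal* if $x_1=0$, all $x_j''=0$, and all residuals vanish. For each $\xi\in\Xi$ there is exactly one ideal state, and it has $\rho=R\xi$ and $\sigma=T\xi$.

In an ideal state the errors of the core followers vanish. For a monitor $i$, (8) gives $e_i\in\ker\mu_i=\operatorname{im}P_i$, so its state can be chosen to make $e_i=0$. Starting from this state, $e(t)\equiv0$ by Necessary condition 2. The residuals then remain zero by (8). Also $x_1\equiv0$ and $x_2''\equiv0$. The equations $e_i''=\sum_{j\in L_i}(x_i''-x_j'')=0$ give $x_i''\equiv0$ throughout the core, by induction on $i$. Thus a core that starts in an ideal state remains ideal.

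*Step 2: the generators are linear.* When $x_1\equiv0$, each generator obeys a differential equation that involves only its own state. Each of its initial states $(w,0)$ occurs in some ideal state of the core. The corresponding solution therefore has the form $(\Phi_{rs}(t,w),0)$. Uniqueness of solutions implies that $\Phi_{rs}$ is continuous in $w$ [15, Chapter V]. Step 1 gives the Pexider equation
$$\Phi_{r0}(t,w_1+\dots+w_k)=\sum_{s=1}^k\Phi_{rs}(t,w_s)\qquad\text{for all }w_1,\dots,w_k. \tag{12}$$

Put $\Psi_{rs}(t,w)=\Phi_{rs}(t,w)-\Phi_{rs}(t,0)$. These functions also satisfy (12). Setting all arguments but one to zero shows that $\Psi_{rs}=\Psi_{r0}$. Since $k\ge2$, this common function is additive in $w$. Being continuous, it equals $Y_r(t)w$, where the matrix $Y_r$ is continuously differentiable and $Y_r(0)=I$.

Let $f_r(t,w)$ be the value of $A'w+u_{r0}'$ at $x_1=0$, $x_{r0}=(w,0)$, and let $c_r(t)=\Phi_{r0}(t,0)$. Then
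$$\dot Y_r(t)w=f_r\big(t,c_r(t)+Y_r(t)w\big)-f_r\big(t,c_r(t)\big). \tag{13}$$
Define $M_r(t)$ to have the columns $f_r(t,c_r(t)+\iota_s)-f_r(t,c_r(t))$, where $\iota_s$ are the coordinate vectors. This matrix is continuous on $[0,\infty)$.

As long as $Y_r$ is invertible, substituting $w=Y_r^{-1}\iota_s$ in (13) gives $\dot Y_r=M_rY_r$. By Liouville's formula, $\det Y_r$ cannot have a first zero. Hence $Y_r$ is the fundamental matrix of (9) for all $t\ge0$. Equation (13) now says that $f_r(t,\cdot)$ is affine with linear part $M_r(t)$, which is (10).

*Step 3: $M(t)\in\mathcal M$.* By Step 2 and the equation $\dot y_2=A'y_2$, any two ideal motions satisfy
$$\tfrac{d}{dt}(\xi-\bar\xi)=\widehat M(t)(\xi-\bar\xi),$$
and the map $\xi(0)\mapsto\xi(t)$ is a bijection of $\Xi$. Fix $t$ and choose ideal motions with $\xi(t)=\xi^0$ and $\bar\xi(t)=0$.

Since $R\xi^0=T\xi^0=0$, object 1, the relays and the testers are all at the origin at time $t$ in both motions. The testers see no other objects, so their velocities at time $t$ agree in the two motions. But $\sigma\equiv T\xi$ and $\bar\sigma\equiv T\bar\xi$. Thus $T\widehat M(t)\xi^0=0$, and (6) gives $M(t)\in\mathcal M$.

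*Step 4: decay.* Start generator $(r,0)$ at $(w,0)$ and all other objects at zero. By (12), $g_r(t)=Y_r(t)w$. This tends to zero by (8) and Necessary condition 1.

*Part 2.* We first define the controls and compute with zero leader controls. Then $\dot y_i=A'y_i+u_i'$ for each core follower. Choose the linear controls $u_i'$ so that
$$\dot y_{rs}=M_r(t)y_{rs},\qquad \dot\rho=R\widehat M(t)\xi-\delta,\qquad \dot\sigma=T\widehat M(t)\rho-\omega .$$
These controls are admissible. Every core follower sees object 1. In addition, a relay uses only its own state and $\xi$, and a tester uses only its own state and $\rho$.

We have $\dot\xi=\widehat M\xi$, and (6) gives $T\widehat MR=T\widehat M$. Consequently
$$\dot g_r=M_r(t)g_r,\qquad\dot\delta=-\delta,\qquad\dot\omega=-\omega+T\big(\widehat M(t)+I\big)\delta. \tag{14}$$
For the last coordinate of a core follower, take $u_i''=-(1+|a|)e_i''$. Then
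$$\dot e_i''=\big(a-(1+|a|)|L_i|\big)e_i''+(1+|a|)\sum_{j\in L_i\setminus V_0}e_j''. \tag{15}$$

The velocities of the core objects are now known linear functions $V_j(t,x)$ of the core states. For a monitor $i$, let $\Pi_i$ be the orthogonal projector onto $\ker\mu_i$. By (8) there is a matrix $Q_i$ with $P_iQ_i=\Pi_i$. The admissible control
$$u_i=-Ax_i+Q_i\Big(\sum_jP_{ij}V_j(t,x)-e_i\Big)$$
gives
$$\tfrac d{dt}\Pi_ie_i=-\Pi_ie_i. \tag{16}$$

Let $\tilde e$ collect the residuals, the errors $e_i''$ of the core followers, and the vectors $\Pi_ie_i$ of the monitors. By (8), each of $e$ and $\tilde e$ is a fixed linear function of the other.

Equations (14)–(16) form a block triangular system for $\tilde e$ with bounded coefficients. Its diagonal blocks are uniformly exponentially stable; for periodic $M_r$ this follows from Floquet's theorem. Hence the whole system is uniformly exponentially stable.

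Finally, keep the same follower controls and allow arbitrary $u_1,u_2$. Since $\tilde e$ is a fixed linear function of $x$, this only adds a fixed linear function of $(u_1,u_2)$ to $\dot{\tilde e}$. Variation of constants gives (3). ∎

For the reduced formation we need the following lemma.

**Lemma 1.** *Let $k\ge2$. Let rows $\lambda_j\in\mathbb R^{1\times k}$ sum to zero, with at least $k-1$ of them equal to zero. Then there are a row $\mu\ne0$ and projectors $E_j$ such that $\mu E_j=\lambda_j$ and $\operatorname{im}\sum_jE_j=\ker\mu$. For rational rows they can be found in polynomial time.*

**Proof of Lemma 1.** Among the rows $(1,t,0,\dots,0)$, $t=0,1,2,\dots$, take the first one $\mu$ that is not proportional to any nonzero $\lambda_j$. For each $\lambda_j\ne0$, solve $\mu b_j=\lambda_jb_j=1$ and put $E_j=b_j\lambda_j$. This is a projector with $\mu E_j=\lambda_j$.

The sum $E'$ of these projectors satisfies $\mu E'=0$. Its restriction to $\ker\mu$ has at most $k-1$ eigenvalues. So $E'+sI$ is invertible on $\ker\mu$ for some $s\in\{0,\dots,k-1\}$. Assign the orthogonal projector onto $\ker\mu$ to $s$ of the zero rows, and the zero projector to the others. ∎

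**Proof of Remark 3.** Delete the last coordinate and put zero projectors on the core edges. Give each monitor the projectors of Lemma 1. Then (8) holds, and this is the only property of the monitors' projectors used in the proof of Theorem 1. That proof applies with all statements about last coordinates omitted. ∎

**Proof of Theorem 2.** By Lyapunov's theorem, $H$ is Hurwitz exactly when $H^\top JJ^\top+JJ^\top H=-I$ for some real square matrix $J$. Together with Proposition 1, this places the problem for $\mathcal U^{aff}$ in ∃ℝ.

For hardness we use the theorem of Mnëv [16] (see the exposition in [17]) that the following problem is ∃ℝ-complete. A sign $+$ or $-$ is given for every triple of indices, and one asks for points in the plane whose triples have these orientations.

The orientations are translation invariant, so the coordinates $z_1,\dots,z_N$ of the points may be required to be positive. The problem thus becomes a polynomial-size system
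$$z_1,\dots,z_N>0,\qquad \sum_{i,j}c_{ij}^{(s)}z_iz_j>0\quad\text{for all }s, \tag{17}$$
with integer coefficients.

Introduce variables $z_0,w_{ij}^-,w_{ij}^+$. Let $\mathcal M$ be the linear space of tuples formed by the $2\times2$ matrices
$$-z_iI\quad(0\le i\le N),\qquad\begin{pmatrix}-z_i&w_{ij}^-\\z_0&-z_j\end{pmatrix},\quad\begin{pmatrix}-w_{ij}^+&z_i\\z_j&-z_0\end{pmatrix}\quad(1\le i,j\le N),\qquad-\Lambda_sI,$$
where
$$\Lambda_s=\sum_{c_{ij}^{(s)}>0}c_{ij}^{(s)}w_{ij}^-+\sum_{c_{ij}^{(s)}<0}c_{ij}^{(s)}w_{ij}^+ .$$
A real $2\times2$ matrix is Hurwitz exactly when its trace is negative and its determinant is positive. Hence all these matrices are Hurwitz exactly when
$$z_i>0,\qquad w_{ij}^-<z_iz_j/z_0<w_{ij}^+,\qquad\Lambda_s>0 .$$
These inequalities imply (17). Conversely, given a solution of (17), take $z_0=1$ and $w_{ij}^\pm=z_iz_j\pm\tau$ with $\tau>0$ small.

Apply Corollary 1 with $A=0$ and $k=2$ to obtain case 1). Remark 3 gives case 2). ∎

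For Theorem 3 we need a function in the style of Richardson [12]. Let $\phi=(\phi_0,\dots,\phi_N)$, and define the homogeneous polynomial
$$\tilde\chi(\phi)=\phi_0^\Delta\,\chi(\phi_1/\phi_0,\dots,\phi_N/\phi_0).$$
Let $\Lambda$ be one plus the sum of the absolute values of the coefficients of $\chi$. Put
$$F(\phi)=\phi_0^2\Big[-1+(\phi_0^2-10)^2+\tilde\chi(\phi)^2+4\Delta^2\Lambda^2(1+\|\phi\|^2)^{2\Delta}\sum_{i=0}^N\sin^2\phi_i\Big].$$

**Lemma 2.** *The function $F$ is even, $F(0)=0$, and $F\ge-11$. If $\zeta$ is an integer zero of $\chi$, then $F(\pi,\pi\zeta)<-9$. If $F(\phi)<0$, then $\chi$ has an integer zero of norm at most $\|\phi\|$.*

**Proof of Lemma 2.** Evenness and $F(0)=0$ are clear. At an integer zero $\zeta$,
$$F(\pi,\pi\zeta)=\pi^2\big((\pi^2-10)^2-1\big)<-9 .$$

Suppose that $F(\phi)<0$. Then each of the three nonnegative terms in the bracket is less than 1. In particular $9<\phi_0^2<11$, so $F(\phi)>-11$.

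Let $z$ be an integer vector nearest to $\phi/\pi$. Then $z_0=\pm1$. Since $|t|\le\frac\pi2|\sin t|$ for $|t|\le\frac\pi2$,
$$\|\phi-\pi z\|<\frac{\pi}{4\Delta\Lambda(1+\|\phi\|^2)^\Delta}<1 .$$
On the segment from $\phi$ to $\pi z$, all coordinates are bounded in absolute value by $1+\|\phi\|\le1+\|\phi\|^2$. Therefore
$$|\tilde\chi(\phi)-\tilde\chi(\pi z)|\le\Delta\Lambda(1+\|\phi\|^2)^{\Delta-1}\|\phi-\pi z\|<1 .$$
Together with $|\tilde\chi(\phi)|<1$, this gives $\pi^\Delta|\tilde\chi(z)|<2$. So the integer $\tilde\chi(z)$ is zero. Thus $\zeta=z_0(z_1,\dots,z_N)$ is a zero of $\chi$, and $\|\zeta\|\le(\|\phi\|+1)/\pi\le\|\phi\|$. ∎

**Proof of Theorem 3.** Let $\mathcal E$ be the space with basis
$$\phi^\alpha,\qquad\phi^\alpha\cos2\phi_i,\qquad\phi^\alpha\sin2\phi_i\qquad(|\alpha|\le4\Delta+2,\ \ 0\le i\le N).$$
It contains $F$ and is closed under differentiation. Let $D(\theta)$ be the matrix of $\sum_i\theta_i\,\partial/\partial\phi_i$ in this basis. These matrices commute and depend linearly on $\theta$, with integer coefficients. By Taylor's formula, $e^{D(\theta)}$ is translation by $\theta$.

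Let $b$ be the coordinate column of $F$, and let $c$ be the row representing evaluation at zero. Both are rational, and
$$c\,e^{D(\phi)}b=F(\phi).$$
Take $q=1$, $k=1+\dim\mathcal E$ and
$$\mathcal M=\left\{\begin{pmatrix}1&c\\b&D(\theta)-2I\end{pmatrix}:\theta\in\mathbb R^{N+1}\right\}.$$
We use the formation $\mathcal F(A,\mathcal M)$. Its dimension and graph depend only on $N$ and $\Delta$. System (9) takes the form
$$\dot p=p+cw,\qquad\dot w=bp+\big(D(\theta(t))-2I\big)w. \tag{18}$$

*Proof of 1).* Let $\zeta$ be an integer zero and put $\phi^*=(\pi,\pi\zeta)$. For a 1-periodic function $\psi$ with values in $[0,1]$, define
$$\varkappa=\int_0^1\!\!\int_0^1F\big((\psi(s)-\psi(s'))\phi^*\big)\,ds\,ds' .$$
If $\psi$ equals 0 on half of the period and 1 on the other half, Lemma 2 gives $\varkappa=F(\phi^*)/2<-4$. By dominated convergence, we can fix a smooth $\psi$ with $\varkappa<-2$.

For $\tau>0$ put $\phi(t)=\psi(t/\tau)\phi^*$ and $\theta=\dot\phi$. The periodic substitution $w=e^{D(\phi(t))}\tilde w$ turns (18) into a system with matrix
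$$\begin{pmatrix}1&c\,e^{D(\phi(t))}\\e^{-D(\phi(t))}b&-2I\end{pmatrix}.$$
This matrix is bounded independently of $\tau$. Its mean $\bar M$ over a period does not depend on $\tau$. The off-diagonal blocks $\bar c,\bar b$ of $\bar M$ satisfy $\bar c\,\bar b=\varkappa$. Hence
$$\det(\lambda I-\bar M)=(\lambda+2)^{k-2}(\lambda^2+\lambda-2-\varkappa),$$
and $\bar M$ is Hurwitz.

The monodromy matrix is $I+\tau(\bar M+O(\tau))$. For small $\tau$ its eigenvalues lie in the open unit disc. All solutions of (18) then tend to zero, and part 2) of Theorem 1 applies.

*Proof of 2).* Part 1) of Theorem 1 gives a continuous $M(t)\in\mathcal M$ for which all solutions of (18) tend to zero. The numbers $\theta_i(t)$ are entries of one row of $M(t)$, namely the row of the basis function $1$, in the columns of the functions $\phi_i$. Hence $\theta$ is continuous, and (10) gives
$$\|\theta(t)\|\le\|M(t)\|\le K+\|A\| .$$

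Put $\phi(t)=\int_0^t\theta(s)\,ds$, and take the solution with $p(0)=1$, $w(0)=0$. Since the matrices $D(\theta)$ commute, eliminating $w$ gives
$$\dot p(t)=p(t)+\int_0^te^{-2(t-s)}F\big(\phi(t)-\phi(s)\big)p(s)\,ds. \tag{19}$$

Suppose that $F(\phi(t)-\phi(s))\ge0$ whenever $0\le s\le t\le s+1$. We have $\dot p(0)=1$. If $t$ were the first zero of $\dot p$, then $0<p(s)\le p(t)$ for $s\le t$. Equation (19) and the bound $F\ge-11$ would give
$$\dot p(t)\ge p(t)\Big(1-11\int_1^\infty e^{-2s}\,ds\Big)=p(t)\Big(1-\tfrac{11}{2}e^{-2}\Big)>0 .$$
So $\dot p$ has no zero, and $p\ge1$ for all time. This contradicts $p\to0$.

Consequently $F(\phi(t)-\phi(s))<0$ for some $s\le t\le s+1$. By Lemma 2, $\chi$ has an integer zero of norm at most $\|\phi(t)-\phi(s)\|\le K+\|A\|$. ∎

## 6. Conclusion

For aggregated errors, a criterion of the kind found in [3] exists when the formation is regular, in particular when the projectors are orthogonal or sum to the identity. It does not extend to all projectors in any neighborhood of the orthogonal ones. With oblique projectors whose sum is singular, two-leader formations of identical, fully actuated objects realize every affine space of matrices. The problem is then ∃ℝ-complete for affine controls and undecidable for continuous time-dependent controls.

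The lower bounds are proved for memoryless controls and do not cover dynamic feedback. For nonlinear stationary controls we have proved ∃ℝ-hardness but no upper bound. The dimension in Corollary 2 is fixed but large, and we do not know whether undecidability occurs in two or three dimensions.

## References

1. H. G. Tanner, G. J. Pappas, V. Kumar. Leader-to-formation stability. *IEEE Trans. Robotics and Automation* 20 (2004), 443–455.
2. E. D. Sontag. Smooth stabilization implies coprime factorization. *IEEE Trans. Automatic Control* 34 (1989), 435–443.
3. A. V. Lakeyev. Criterion of internal stability of linear formations (in Russian). arXiv:2403.11605.
4. V. Blondel, J. N. Tsitsiklis. NP-hardness of some linear control design problems. *SIAM J. Control Optim.* 35 (1997), 2118–2127.
5. J. Löfberg. Static output-feedback stabilization is NP-hard. arXiv:2609.16886.
6. A. A. Ahmadi, A. Chaudhry, I. Narang, Y. Tang. Complexity of output feedback stabilization. arXiv:2609.20636.
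7. G. Barkai, I. Shames. On the NP-hardness of unconstrained static output feedback stabilization. arXiv:2609.38728.
8. Z. Liu. Computational complexity of static output feedback stabilization. arXiv:2610.00390.
9. I. O. Shevchenko, J. Liu, X. Liu. Uniform stability of continuous-time switched linear systems is undecidable. arXiv:2612.44214.
10. W. M. Wonham. *Linear Multivariable Control: A Geometric Approach.* 3rd ed., Springer, 1985.
11. J. Aczél. *Lectures on Functional Equations and Their Applications.* Academic Press, 1966.
12. D. Richardson. Some undecidable problems involving elementary functions of a real variable. *J. Symbolic Logic* 33 (1968), 514–520.
13. S. M. Meerkov. Principle of vibrational control: theory and applications. *IEEE Trans. Automatic Control* 25 (1980), 755–762.
14. Yu. V. Matiyasevich. *Hilbert's Tenth Problem.* MIT Press, 1993.
15. P. Hartman. *Ordinary Differential Equations.* Wiley, 1964.
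16. N. E. Mnëv. The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. *Lecture Notes in Math.* 1346, Springer, 1988, 527–543.
17. J. Matoušek. Intersection graphs of segments and ∃ℝ. arXiv:1406.2636.
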